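# Sharp pointwise enclosures of the optimal transport map

Claude

*Autonomous unpublished manuscript*

**Abstract** Cutting the supports of two measures into cells of diameter $h$ turns the Kantorovich problem into a linear program. We show that this program locates the optimal map pointwise. The cost is $C^{2,\alpha}$ and uniformly twisted, the source domain is connected and Lipschitz, and the densities are Hölder continuous and bounded above and below on bounded domains. Locally uniformly outside a closed null set, the whole support of the discrete plan lies within $O(h\log(1/h))$ of the graph of the map. For the quadratic cost on boxes, or on smooth uniformly convex domains, this holds up to the boundary. The logarithm disappears when only the target is discretized, at barycentres. It cannot be removed in general in dimension $d\ge2$. We also give a test on the computed solution which assumes no regularity of the map, and which yields a guaranteed enclosure of width $O(h\log(1/h))$ near almost every point. The constants are not evaluated numerically.

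**Keywords** Optimal transportation · Guaranteed enclosure · Maximum norm error · Linear programming

## 1 Introduction

Given probability measures $\mu,\nu$ on $X,Y\subset\mathbb R^d$, the Kantorovich problem is

$$\min_{\pi\in\Gamma(\mu,\nu)}\int c(x,y)\,d\pi(x,y),\tag{1}$$

where $\Gamma(\mu,\nu)$ is the set of couplings. Delanoue, Lhommeau and Lucidarme [9] bound its value by paving $X$ and $Y$ and solving finite linear programs. They close by asking for bounds on the solution itself.

Our main contribution is to give such bounds with the best possible order. Under the assumptions of Subsection 2.1, the solution is a map $T$. For Hölder densities and cells of diameter $h$, every pair of nodes used by the discrete plan satisfies

$$|y_j-T(x_i)|\le C\,h\log(1/h),$$

as long as $x_i$ stays in a compact subset of $X$ avoiding a closed null set. The cells and nodes are arbitrary. Section 4 proves this bound, its global versions for the quadratic cost, and an $O(h)$ bound for semi-discrete problems with barycentric nodes. Section 5 gives an enclosure of the same order whose constant involves only the data and computed quantities. Section 6 shows that the logarithm is necessary when $d\ge2$.

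The idea is as follows. Going forward by the discrete plan and back by the exact one moves $\mu$ onto itself. The displacement is then nearly divergence free, and optimality makes it nearly a gradient. Each dyadic scale contributes $O(h)$ to such a field. Sections 2 and 3 make this precise down to the scale of the displacement itself.

Most earlier estimates are averages. Berman [3] and Li and Nochetto [13] obtain mean square errors of order $h^{1/2}$, and Bartels and Hertzog [2] estimate the optimal value. For bi-Lipschitz maps, stability bounds such as those of [15] give order $h$ in mean square. The usual passage from $L^2$ to $L^\infty$ [4,12] turns this into $h^{2/(d+2)}$ only. The recent $L^2$ stability theorems concern regular densities [7], or arbitrary targets with exponent $1/3$ [18]. Nochetto and Zhang [16] prove pointwise rates for the Oliker–Prussner scheme, with Dirichlet data on translation invariant grids.

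The closest work is that of Goldman, Huesmann and Otto [12]. For the quadratic cost and one Lebesgue marginal, they compare the displacement with the solution of a Poisson equation at all interior scales. We claim no novelty for the interior upper bound in that case. Their approach gives $\varepsilon$-regularity for general costs [19]. We borrow the linearization viewpoint from these papers. We combine it with regularized derivatives of Green functions, as Rannacher and Scott [20] do for finite elements.

To our knowledge, the sharp pointwise order for variable densities and general costs, and an a posteriori enclosure of that order, are new.

## 2 Approximate solutions

### 2.1 Assumptions and definitions

Fix $\alpha\in(0,1)$ and $K\ge1$. The following assumptions hold throughout.

- $X$ is a connected Lipschitz domain, $Y$ is open, and both lie in $B(0,K)$.
- $\mu=f\,d\lambda$ and $\nu=g\,d\lambda$, with $f$ and $g$ between $1/K$ and $K$ on $X$ and $Y$. Here $\lambda$ is Lebesgue measure.
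- $\|c\|_{C^{2,\alpha}(\mathbb R^{2d})}\le K$, and for $x,z\in\bar X$ and $y,y_1\in\bar Y$,

$$|y-y_1|\le K|\nabla_xc(x,y)-\nabla_xc(x,y_1)|,\qquad |x-z|\le K|\nabla_yc(x,y)-\nabla_yc(z,y)|.\tag{2}$$

The quadratic cost $|x-y|^2/2$, cut off far from $X\times Y$, is an example.

Problem (1) has a unique solution, induced by a map $T$ [22]. We take optimal potentials, defined on all of $\mathbb R^d$, with

$$\varphi(x)=\min_{y\in\bar Y}\{c(x,y)-\psi(y)\},\qquad \psi(y)=\min_{x\in\bar X}\{c(x,y)-\varphi(x)\}.$$

The slack $s(x,y)=c(x,y)-\varphi(x)-\psi(y)$ is Lipschitz. It is nonnegative if $x\in\bar X$ or $y\in\bar Y$, and it vanishes on the support of the optimal plan.

We write $A\lesssim B$ or $A=O(B)$ when the constant depends only on $d,\alpha,K,X$ and, where they appear, on $R$ and $\beta$. Smallness conditions depend on the same quantities.

**Definition 1** Let $0<\delta\le h\le1/2$. A probability measure $\pi'$ on $\mathbb R^{2d}$, with marginals $\mu',\nu'$, is an *$(h,\delta)$-solution* if:

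1. some coupling $(x,x')$ of $\mu,\mu'$ satisfies $|x-x'|\le\delta$;
2. some coupling $(y,y')$ of $\nu,\nu'$ satisfies $|y-y'|\le h$ and $|\mathbb E[y-y'\mid y']|\le\delta$;
3. $\pi'$ is optimal in $\Gamma(\mu',\nu')$ for a cost $c+\omega$, where $\omega$ is $\delta$-Lipschitz.

*Example 1* Pave $X$ and $Y$ by cells $X_i,Y_j$ of diameter at most $h$, and choose nodes $x_i\in X_i$, $y_j\in Y_j$. Every solution of

$$\min\sum_{i,j}c(x_i,y_j)\pi_{ij}\quad\text{subject to}\quad\sum_j\pi_{ij}=\mu(X_i),\quad\sum_i\pi_{ij}=\nu(Y_j),\quad\pi_{ij}\ge0\tag{3}$$

is an $(h,h)$-solution. If $\mu$ is left undiscretized and $y_j$ is the $\nu$-barycentre of $Y_j$, the optimal plan is an $(h,\delta)$-solution for every $\delta\in(0,h]$.

*Remark 1* The interval program of [9, Theorem 1] is covered when $X,Y$ are regularly paved boxes, $\underline c_{ij}$ is the minimum of $c$ on $X_i\times Y_j$, and the mass intervals have relative width $O(h)$. Its normalized solutions are then $(Ch,Ch)$-solutions for small $h$.

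Indeed, take for $\omega$ the minimum of $c(\cdot+b)-c$ over the offsets $b$ in a product cell. For the masses, let $f_1$ be a probability density with $|f_1-f|\lesssim h$. Integrating one coordinate at a time gives a field $v=O(h)$, tangent to the boundary of the box, with $\operatorname{div}v=f-f_1$. The continuity equation [1, Theorem 8.3.1] then gives $W_\infty(f,f_1)\lesssim h$.

Given an $(h,\delta)$-solution, let $c'$ be $c$ plus the mollification of $\omega$ at scale $\delta$. Then $|c'-c-\omega|\le\delta^2$, $|\nabla(c'-c)|\le\delta$ and $|D^2c'|\lesssim1$. Let $\psi'$ be a continuous optimal dual potential for $c+\omega$ on $F=\operatorname{supp}\nu'$. For $x\in\mathbb R^d$ and $y'\in F$, put

$$\varphi'(x)=\min_{y'\in F}\{c'(x,y')-\psi'(y')\},\qquad\sigma(x,y')=c'(x,y')-\psi'(y')-\varphi'(x)\ge0.\tag{4}$$

Complementary slackness gives $\sigma\le2\delta^2$ on $\operatorname{supp}\pi'$. For program (3), $\varphi'$ is the $c$-transform of the dual variables.

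### 2.2 Estimates in the mean

The first lemma is an averaged Taylor formula of the kind used in [8].

**Lemma 1** *Let $v$ be Lipschitz on $\mathbb R^d$ with $D^2v\le\Lambda$. Let $t>0$ and $\tau=2\sqrt d\,t$. There is a function $\kappa\ge0$ such that, on every ball of radius $r\ge t$,*

$$\int_{B_r}\kappa\le C_d\,t\,r^{d-1}\Big(\Lambda r+\operatorname*{osc}_{B_{r+\tau}}\nabla v\Big).$$

*Moreover, if $q\ge v$, $|D^2q|\le\Lambda$, $v$ is differentiable at $x$ and $|x-x'|\le t$, then*

$$t\,|\nabla(q-v)(x)|+(q-v)(x)\le3(q-v)(x')+5t\kappa(x).$$

*Proof* The function $V=\Lambda|x|^2/2-v$ is convex. Set

$$t\kappa(x)=4\Lambda t^2+\sum_{k=1}^d\big(V(x+\tau e_k)+V(x-\tau e_k)-2V(x)\big).$$

On a segment parallel to $e_k$, the integral of the $k$-th term is at most $\tau^2$ times the increase of $\partial_kV$ on the segment extended by $\tau$. This gives the first bound.

The function $b\mapsto V(x+b)-V(x)-\nabla V(x)\cdot b$ is convex and nonnegative. The ball $|b|\le2t$ lies in the convex hull of the points $\pm\tau e_k$. Hence $w=q-v\geq 0$ satisfies

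$$|w(x+b)-w(x)-\nabla w(x)\cdot b|\le t\kappa(x)\qquad(|b|\le2t).$$

Apply this at $x'$, and at the point obtained from $x'$ by a step of length $t$ against $\nabla w(x)$. We get $t|\nabla w(x)|\le w(x')+2t\kappa(x)$, and then $w(x)\le2w(x')+3t\kappa(x)$. □

A *link* is a tuple $(x,x',y',y,z)\in\bar X\times\mathbb R^d\times F\times\bar Y\times\bar X$ with

$$|x-x'|\le\delta,\qquad\sigma(x',y')\le2\delta^2,\qquad|y'-y|\le h,\qquad s(z,y)=0.$$

Links form a compact set. Each of the following extends to a link:

- a pair $(x',y')\in\operatorname{supp}\pi'$;
- a pair $(x,y')\in\bar X\times F$ with $\sigma(x,y')=0$, taking $x'=x$;
- a pair $(z,y)\in\bar X\times\bar Y$ with $s(z,y)=0$.

Glue the two couplings of Definition 1, the plan $\pi'$ and the exact plan into a Markov chain. This gives a *random link* in which $x$ and $z$ have law $\mu$, $y$ has law $\nu$, and

$$|\mathbb E[y'-y\mid x]|\le\delta.\tag{5}$$

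**Proposition 1** *For small $h$, one has $\mathbb E|x-z|\lesssim h$ and $\operatorname{osc}_X(\varphi'-\varphi)\lesssim h^{1/(d+1)}$. Every link satisfies $s(x,y)\lesssim h^{1/(d+1)}$.*

*Proof* Definition (4) gives

$$\varphi'(z)-\varphi'(x)\le c'(z,y')-c'(x,y')+\sigma(x,y').\tag{6}$$

Put $u=\varphi'-\varphi$. Since $s(z,y)=0$, every link satisfies

$$s(x,y)\le u(x)-u(z)+Ch|x-z|+\sigma(x,y').\tag{7}$$

Lemma 1, with $v=\varphi'$ and $t=\delta$, gives

$$\mathbb E\,\sigma(x,y')\lesssim\delta^2,\qquad\mathbb E|\nabla\varphi'(x)-\nabla_xc'(x,y')|\lesssim\delta.$$

As $x$ and $z$ have the same law, (7) yields $\mathbb Es(x,y)\lesssim h\,\mathbb E|x-z|+h^2$.

Almost surely $\nabla\psi(y)=\nabla_yc(z,y)$. Apply Lemma 1 at $y$, with $v=\psi$ and $q=c(x,\cdot)-\varphi(x)$. With (2), it gives $\mathbb E|x-z|\lesssim t^{-1}\mathbb Es(x,y)+t$. Taking $t$ to be a large multiple of $h$, we obtain $\mathbb E|x-z|\lesssim h$ and $\mathbb Es(x,y)\lesssim h^2$.

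Lemma 1 with $v=\varphi$ and $t=h$ now gives $\mathbb E|\nabla\varphi(x)-\nabla_xc(x,y)|\lesssim h$. Therefore $\int_X|\nabla u|\lesssim h$. Since $u$ is Lipschitz, Poincaré's inequality gives $\operatorname{osc}_Xu\lesssim h^{1/(d+1)}$. The last claim follows from (7), because $\sigma(x,y')\lesssim\delta$ on every link. □

## 3 Local estimate of the displacement

This section proves the estimate behind both the error bound and the enclosure.

**Definition 2** A *patch* is a set $U=X\cap B(x_*,R)$, with $R\le1$, in one of two situations. Either $B(x_*,R)\subset X$ (an *interior patch*), or $X$ is convex with $C^{1,\alpha}$ boundary and $x_*\in\bar X$.

Let $U\subset X$ be convex and open, with $\|f\|_{C^\alpha(U)}\le K$. A *model* on $U$ is a pair $\Phi:U\to\mathbb R$, $S:U\to\bar Y$ such that $\|S\|_{C^{1,\alpha}(U)}\le K$, $\nabla\Phi(x)=\nabla_xc(x,S(x))$ and

$$c(x,S(z))-\Phi(x)\ge c(z,S(z))-\Phi(z)+|x-z|^2/K\qquad(x,z\in U).\tag{8}$$

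Models extend continuously to $\bar U$. The matrix

$$a(x)=-D^2_{xy}c(x,S(x))\,DS(x)=D^2_{xx}c(x,S(x))-D^2\Phi(x)$$

is symmetric and $C^\alpha$, and $a\ge2/K$ by (8).

A patch is convex and contains a ball of radius comparable to its own. The scaled Poincaré and interpolation inequalities therefore hold on patches with uniform constants.

### 3.1 Test functions

We use the classical Schauder estimate ([11, Section 8.11] in the interior, [14, Chapter 5] for the conormal condition). Let $M$ be symmetric, uniformly elliptic and $C^\alpha$ on a patch $X\cap B(p,2t)$. Let $v$ solve $-\operatorname{div}(M\nabla v)=H$ weakly there, with zero conormal derivative on $\partial X$. Then, on $X\cap B(p,t)$,

$$\sup|\nabla v|+t^\alpha[\nabla v]_\alpha\lesssim t^{-d/2}\|\nabla v\|_{L^2(X\cap B(p,2t))}+t\|H\|_\infty.\tag{9}$$

Below, $M=fa^{-1}$ for a model. We write $B_r=B(x_0,r)$ and $U_r=X\cap B_r$, and $w_r$ is the mean of $w$ on $U_r$.

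**Lemma 2** *Let $U_{R_0}$ be a patch carrying a model. Let $r\le R_0/8$ and $t(x)=r+|x-x_0|$. For every Lipschitz $w$ there is $\zeta\in C^1(\bar X)$, vanishing outside $B_{R_0/3}$, such that*

$$|\nabla\zeta(x)|\lesssim t(x)^{-d},\qquad|\nabla\zeta(x)-\nabla\zeta(z)|\lesssim|x-z|^\alpha t(x)^{-d-\alpha}\quad\text{if }|x-z|\le r/8,\tag{10}$$

$$r^{-d-1}\int_{U_r}|w-w_r|\le\Big|\int M\nabla\zeta\cdot\nabla w\Big|+CR_0^{-d}\int_{U_{R_0}}|\nabla w|.\tag{11}$$

*The constants do not depend on $r$ or $R_0$.*

*Proof* Put $\Omega=U_{R_0}$. On $U_r$, let $G$ be $r^{-d-1}\operatorname{sgn}(w-w_r)$ minus its mean, and let $G=0$ elsewhere. The left side of (11) is $\int Gw$. Also $|\int Gv|\lesssim\sup_{U_r}|\nabla v|$ for every $v$.

Let $\zeta_0$ have mean zero and satisfy $\int_\Omega M\nabla\zeta_0\cdot\nabla v=\int Gv$ for all $v\in H^1(\Omega)$. Poincaré's inequality on $U_r$ gives $\|\nabla\zeta_0\|_2\lesssim r^{-d/2}$.

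Let $2r\le t\le R_0$, and let $V$ be an $L^2$ field vanishing on $U_t$. Solve the Neumann problem $\int M\nabla v\cdot\nabla v_1=\int V\cdot\nabla v_1$ for all $v_1\in H^1(\Omega)$. By (9), $|\nabla v|\lesssim t^{-d/2}\|V\|_2$ on $U_r$. Since $\int V\cdot\nabla\zeta_0=\int Gv$, we get

$$\|\nabla\zeta_0\|_{L^2(\Omega\setminus B_t)}\lesssim t^{-d/2}.$$

Estimate (9) now gives both bounds (10) for $\zeta_0$ on $X\cap B(x,t(x)/8)$, for every $x\in U_{R_0/2}$.

Next let $|H|\le1$, and solve the Neumann problem whose right side is $H$ minus its mean. By (9), the solution has gradient $O(R_0)$ on $U_r$. Duality gives $\|\zeta_0\|_1\lesssim R_0$. With the gradient bound, this gives $|\zeta_0|\lesssim R_0^{1-d}$ on $U_{R_0/2}\setminus B_{R_0/4}$.

Take $\zeta=\chi\zeta_0$, where $\chi$ is a standard cutoff equal to $1$ on $B_{R_0/4}$ and supported in $B_{R_0/3}$. Then (10) holds. Testing the equation of $\zeta_0$ with $\chi(w-w_{R_0})$ gives

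$$\int Gw=\int M\nabla\zeta\cdot\nabla w+\int M\nabla\chi\cdot\big((w-w_{R_0})\nabla\zeta_0-\zeta_0\nabla w\big).$$

Poincaré's inequality on $\Omega$ yields (11). □

### 3.2 Length of chains

Let $(\Phi,S)$ be a model on a patch $U=X\cap B(x_*,R)$, and put $B^*=B(x_*,3R/4)$. Let $\beta\in(0,1]$ and $0<\delta\le\varepsilon$. Take any $c'$ with $|\nabla(c'-c)|\le\delta$ and $|D^2c'|\le K$, and any continuous $\psi'$ on a compact set $F$. Define $\varphi'$ and $\sigma$ by (4).

Consider a compact set of tuples $(x,x',y',z)\in\bar X\times\mathbb R^d\times F\times\bar X$, called *chains*, with $|x-x'|\le\delta$ and $\sigma(x',y')\le2\delta^2$. The *ends* of a chain are $x$ and $z$. We put $\xi=x-z$ and call $|\xi|$ its *length*.

**Proposition 2** *Assume the following.*

*(A1) Every $x\in\bar X$ starts a chain with $\sigma(x,y')=0$.*

*(A2) A chain with an end in $B^*$ has both ends in $\bar U$, and satisfies $|\xi|\le K\varepsilon^\beta$ and $|y'-S(z)|\le K\varepsilon$.*

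*(A3) There is a random chain whose ends both have law $\mu$, with $\mathbb E|\xi|\le K\varepsilon$.*

*(A4) For some $K\varepsilon$-Lipschitz function $u_0$ on $U$, the vector*

$$n=D^2_{xy}c(x,S(x))\,(y'-S(z))-\nabla u_0(z)$$

*satisfies $\mathbb E\big[\,|\mathbb E[n\mid x]|\,;x\in B\big]\le K\delta r^d$. This is required for each ball $B\subset B^*$ of radius $r\ge\varepsilon$ such that all chains with $x\in B$ have length at most $r$.*

*Then, for small $\varepsilon$, every chain with an end in $B(x_*,R/2)$ has length $O(\varepsilon+\delta\log(1/\varepsilon))$.*

*Proof* **Step 1: a long chain forces many long chains.** Consider a chain of length $\ell\ge C_0\varepsilon$ with an end $p\in\bar B(x_*,2R/3)$. For a suitable $C_0\ge1$, we claim that the random chain satisfies

$$\ell^{d+1}\lesssim\mathbb E[\,|\xi|\,;x\in B(p,\ell)].\tag{12}$$

Suppose that a second chain $(x_1,x_1',y_1',z_1)$ has length less than $\theta\ell$, and that $x_1$ is within $\theta\ell$ of the midpoint of the first. Then

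$$x'-x_1'=\tfrac12\xi+O(\theta\ell+\varepsilon),\qquad y'-y_1'=-\tfrac12DS(x)\xi+O(\theta\ell+\varepsilon+\ell^{1+\alpha}).$$

The potentials cancel in the mixed difference of $\sigma$, so

$$\begin{aligned}-4\delta^2&\le\sigma(x',y_1')+\sigma(x_1',y')-\sigma(x',y')-\sigma(x_1',y_1')\\&=-\tfrac14\,\xi\cdot a(x)\xi+O(\theta\ell^2+\varepsilon\ell+\ell^{2+\alpha}).\end{aligned}$$

This is impossible when $\theta$ is small, $C_0$ is large and $\varepsilon$ is small, since $\ell\le K\varepsilon^\beta$. The ball of radius $\theta\ell$ around the midpoint has $\mu$-measure $\gtrsim\ell^d$. This proves (12).

**Step 2: choice of a centre.** Put $D(p)=2R/3-|p-x_*|$. Maximize $D(p)^d|\xi|$ over chains and their ends $p$ with $D(p)\ge0$. Let $x_0$ and $m$ be the end and the length at a maximum, and put $R_0=D(x_0)/2$. It suffices to prove

$$R_0^d\,m\lesssim\varepsilon+\delta\log(1/\varepsilon).\tag{13}$$

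We may assume $m\ge C_0\varepsilon$. Let $N\ge2^{d+3}$ be a constant, fixed in Step 5. If $R_0\le32Nm$, then (13) follows from (12) and (A3). So assume $R_0>32Nm$.

By maximality, chains with an end in $B_{R_0}$ have length at most $2^dm$. Define

$$\mathcal E(r)^2=r^{-d}\,\mathbb E[\,|\xi|^2;x\in B_r],\qquad\mathcal E_*=\sup_{Nm\le r\le R_0}\mathcal E(r),\qquad\eta=\sqrt{m\varepsilon R_0^{-d}}+\delta\log(1/\varepsilon).$$

Then $\varepsilon\le\eta$, and $\mathcal E(R_0)\lesssim\eta$ by (A3). We shall show that $\mathcal E_*\lesssim\eta$.

**Step 3: linearization.** Put $u=\varphi'-\Phi$ and $b=\nabla\varphi'(x)-\nabla_xc'(x,y')$. By (A1) and (A2), $|b|\lesssim m$ almost surely when $x\in B_{R_0}$. We claim that

$$\mathbb E[\,\delta|b|+\sigma(x,y')\,;x\in B_r]\lesssim\delta^2r^d\qquad(m\le r\le R_0).\tag{14}$$

All chains with $x\in B_r$ have $|y'-S(x_0)|\le Cr$. Restrict the minimum in (4) to these values of $y'$, and call the result $v$. Then $v\ge\varphi'$, and $v=\varphi'$ on $U_r$ by (A1). The gradient of $v$ oscillates by $O(r)$ on $B_{r+2\sqrt d\,\delta}$. Lemma 1 with $t=\delta$ gives (14).

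Taylor's formula for $\nabla_xc(x,\cdot)$ and for $S$ gives, when $x\in B_{R_0}$,

$$\nabla u(x)-\nabla u_0(z)=a(x)\xi+n+b+O\big(\delta+m^\alpha(|\xi|+\varepsilon)\big).\tag{15}$$

In particular $|\nabla u(x)|\lesssim|\xi|+\varepsilon+|b|$. Since $|b|^2\lesssim m|b|$, estimate (14) gives

$$r^{-d/2}\|\nabla u\|_{L^2(U_r)}\lesssim\mathcal E(r)+\eta\qquad(m\le r\le R_0).\tag{16}$$

Finally, (6), (8) and (A2) give, for chains with an end in $B_{R_0}$,

$$u(x)-u(z)\ge\frac{|\xi|^2}{2K}-C\varepsilon^2-\sigma(x,y').\tag{17}$$

**Step 4: oscillation of $u$.** Let $Nm\le r\le R_0/8$, and take $\zeta$ from Lemma 2 for $w=u-u_0$. Only chains with an end in $B_{R_0/3}$ matter in this step, and their length is at most $r/8$.

We sum over dyadic annuli as follows. Suppose $Z\ge0$ and $\mathbb E[Z;x\in B_t]\le At^d$ for $r\le t\le R_0$. On the event $x\in B_{R_0}$, the expectation of $Z\,t(x)^{-d}$ is then $O(A\log(1/\varepsilon))$, and that of $Z\,t(x)^{-d-\alpha}$ is $O(Ar^{-\alpha})$.

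Since $\mathbb E[\zeta(x)-\zeta(z)]=0$, Taylor's formula and (10) give

$$|\mathbb E[\nabla\zeta(x)\cdot\xi]|\lesssim(m/r)^\alpha\mathcal E_*\le N^{-\alpha}\mathcal E_*.$$

Multiply (15) by $a^{-1}\nabla\zeta(x)$ and take expectations. In the term containing $\nabla u_0(z)$, replace $a^{-1}\nabla\zeta(x)$ by its value at $z$. By (10), this costs $O(\varepsilon(m/r)^\alpha)$. The left side becomes $\int M\nabla\zeta\cdot\nabla w$.

Treat $n$ by conditioning on $x$ and using (A4), and treat $b$ by (14). As $m^\alpha\log(1/\varepsilon)\lesssim1$, we obtain

$$\Big|\int M\nabla\zeta\cdot\nabla w\Big|\lesssim\eta+\vartheta\mathcal E_*,\qquad\vartheta=N^{-\alpha}+m^\alpha\log(1/\varepsilon).$$

The last term of (11) is $O(\eta)$ by (16). Since $u_0$ is $K\varepsilon$-Lipschitz, it follows that

$$r^{-d-1}\int_{U_r}|u-u_r|\lesssim\eta+\vartheta\mathcal E_*.\tag{18}$$

**Step 5: energy.** Let $Nm\le r\le R_0/32$ and $v=u-u_{4r}$. Take a cutoff $\chi$ equal to $1$ on $B_{2r}$ and supported in $B_{3r}$. Equality of the laws of $x$ and $z$ gives

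$$\mathbb E[\chi(z)(u(x)-u(z))]=\mathbb E[(\chi(z)-\chi(x))\,v(x)].$$

By (17), (14) and the Cauchy–Schwarz inequality,

$$\mathcal E(r)^2\lesssim\varepsilon^2+\mathcal E_*\,r^{-1-d/2}\|v\|_{L^2(U_{4r})}.$$

For every $\gamma>0$, the interpolation inequality on $U_{4r}$ reads

$$r^{-1-d/2}\|v\|_2\le\gamma\,r^{-d/2}\|\nabla v\|_2+C_\gamma\,r^{-d-1}\|v\|_1.$$

Insert (16) and (18), and recall that $\mathcal E(r)\lesssim\eta$ for $r\ge R_0/32$. We get

$$\mathcal E_*^2\le C\eta^2+C\mathcal E_*\big(\gamma(\mathcal E_*+\eta)+C_\gamma(\eta+\vartheta\mathcal E_*)\big),$$

with constants independent of $N$. Choose $\gamma$ small, then $N$ large, then $\varepsilon$ small. Since $m\le K\varepsilon^\beta$, the terms in $\mathcal E_*^2$ can be absorbed. Hence $\mathcal E_*\lesssim\eta$.

Estimate (12) gives $m\lesssim N^d\mathcal E(Nm)\lesssim\eta$. By the definition of $\eta$, we conclude that $m\lesssim\varepsilon R_0^{-d}+\delta\log(1/\varepsilon)$. This proves (13). □

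## 4 Upper bound of the error

### 4.1 Pointwise estimate

The next lemma provides the rough bound needed in (A2).

**Lemma 3** *Let $(\Phi,S)$ be a model on an interior patch $U$, and let $\operatorname{osc}_U(\varphi-\Phi)\le\gamma$ with $\gamma>0$ small. Let $p\in B^*$, $p_1\in\bar X$ and $y\in\bar Y$. If $s(p,y)\le\gamma$ and $s(p_1,y)\le\gamma$, then $|p-p_1|\lesssim\gamma^{\alpha/4}$.*

*Proof* Let $q\in B(x_*,7R/8)$ and $y_1\in\bar Y$ satisfy $s(q,y_1)\le\gamma$. At $q$, the function $c(\cdot,y_1)-\Phi$ is within $2\gamma$ of its infimum over $U$. Its Hessian is bounded, so its gradient at $q$ is $O(\sqrt\gamma)$. By (2), $|y_1-S(q)|\lesssim\sqrt\gamma$.

As $s$ is Lipschitz, we deduce $s(q,S(q))\lesssim\sqrt\gamma$ for all such $q$, and $s(p_1,S(p))\lesssim\sqrt\gamma$. Therefore

$$\begin{aligned}-C\sqrt\gamma&\le s(p_1,S(q))+s(q,S(p))-s(p_1,S(p))-s(q,S(q))\\&=\big(\nabla_yc(p_1,S(p))-\nabla_yc(p,S(p))\big)\cdot DS(p)(q-p)+O(|q-p|^{1+\alpha}).\end{aligned}$$

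Let $q$ range over the sphere $|q-p|=\gamma^{1/4}$. The matrix $DS(p)$ has bounded inverse because $a\ge2/K$. We conclude by (2). □

**Theorem 1 (Pointwise error)** *Assume one of the following.*

*(I) $(\varphi,T)$ is a model on an interior patch $B(x_*,R)$, and $Z=B(x_*,R/4)$.*

*(II) $X$ is convex with $C^{1,\alpha}$ boundary, $(\varphi,T)$ is a model on $X$, and $Z=\bar X$.*

*Then every $(h,\delta)$-solution satisfies*

$$|y'-T(x)|\lesssim|x-x'|+h+\delta\log(1/h)\qquad\text{for all }(x',y')\in\operatorname{supp}\pi',\ x\in Z.\tag{19}$$

*Moreover, $|\nabla\varphi'-\nabla\varphi|\lesssim h+\delta\log(1/h)$ almost everywhere on $Z$.*

*Proof* We may assume that $h$ is small. In case (II), we use all patches of radius $1$. We apply Proposition 2 with $\varepsilon=h$, $u_0=0$ and a larger $K$. The chains are the links with $y$ omitted.

Condition (A1) was noted in Subsection 2.2, and (A3) is in Proposition 1.

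For (A2), consider a link with $x$ or $z$ in $B^*$. In case (I), Proposition 1 and Lemma 3 give $|x-z|\lesssim h^\beta$, where $\beta=\alpha/(4d+4)$. Then $z\in U$, and $s(z,y)=0$ implies $y=T(z)$ by (2). In case (II), $\bar Y=T(\bar X)$, so (8) gives $y=T(z)$ and $|x-z|^2\le Ks(x,y)$. In both cases $|y'-T(z)|\le h$. Condition (A4) now follows from (5).

Thus every link with $x\in B(x_*,R/2)$ satisfies $|y'-T(x)|\lesssim h+\delta\log(1/h)$. Since $T$ is Lipschitz on the patch, (19) follows when $|x-x'|\le R/8$. It is trivial otherwise. For the last claim, take a link with $\sigma(x,y')=0$, so that $\nabla\varphi'(x)=\nabla_xc'(x,y')$. □

### 4.2 Hölder densities

We use three regularity theorems, decreasing $\alpha$ if necessary. Let $f\in C^\alpha(\bar X)$ and $g\in C^\alpha(\bar Y)$.

- By De Philippis and Figalli [10], there is a relatively closed null set $\Sigma\subset X$ such that $T$ is a $C^{1,\alpha}_{\rm loc}$ diffeomorphism from $X\setminus\Sigma$ onto an open subset of $Y$.
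- For the quadratic cost and convex $X,Y$, one may take $\Sigma=\emptyset$ [5].
- If moreover $X,Y$ are $C^2$ and uniformly convex, then $T\in C^{1,\alpha}(\bar X)$ [6].

**Corollary 1** *Let $f$ and $g$ be Hölder continuous. Estimate (19) holds, with a constant independent of $h$, $\delta$ and $\pi'$, in each of these cases:*

*(a) $Z$ is a compact subset of $X\setminus\Sigma$;*

*(b) $Z=\bar X$, the cost is quadratic, and $X,Y$ are $C^2$ and uniformly convex;*

*(c) $Z=\bar X$, the cost is quadratic, $X,Y$ are axis-parallel boxes, and $\pi'$ is supported in $\bar X\times\bar Y$.*

*On $Z$, the error is thus $O(h\log(1/h))$ for program (3), and $O(h)$ for the semi-discrete problem with barycentric nodes.*

*Proof* (a) At a point of $X\setminus\Sigma$, the matrix $a$ of $(\varphi,T)$ is nonnegative because $s\ge0$. It is invertible because $D^2_{xy}c$ and $DT$ are. By continuity, (8) holds on a small ball. Cover $Z$ by finitely many such balls, shrunk by a factor $4$.

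(b) The Brenier potential has bounded Hessian, with determinant bounded below. It is therefore uniformly convex, which is (8).

(c) Translations and a diagonal change of variables $(x,y)\mapsto(Ax,A^{-1}y)$ reduce the problem to $X=Y=Q$. They change the cost only by functions of one variable. Let $Q^*$ be the box made of $Q$ and its $3^d-1$ reflected neighbours. Let $P:\mathbb R^d\to\bar Q$ be the folding map, which is $1$-Lipschitz.

Average $\pi'$ over the $3^d$ reflections, each acting on both variables. The result is optimal for $|x-y|^2/2+\omega(Px,Py)$, since folding any competitor gives an element of $\Gamma(\mu',\nu')$ of no larger cost. The same applies to the exact plan. The first two conditions of Definition 1 are inherited, and the reflected densities are Hölder on $Q^*$. Apply (a) on $Q^*$, with $\Sigma=\emptyset$ and $Z=\bar Q$. □

*Remark 2* In case (c), take regular pavings with $N\asymp h^{-d}$ cells. The supports of the solutions of (3) at meshes $h$ and $h/2$ are within $O(h\log(1/h))$ of each other. The finer program can thus be restricted, without loss, to $O(N\log^dN)$ variables near the coarser solution. This quantifies the localization used by the multiscale methods of [17,21].

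## 5 Guaranteed enclosure of the optimal map

The constant of Theorem 1 involves the unknown map, and so does $\Sigma$. We now exchange the roles of the exact and the computed solutions.

### 5.1 A posteriori test

**Theorem 2 (Enclosure)** *Let $\varphi'$ be the potential of an $(h,h)$-solution. Let $(\Phi,S)$ be any model on an interior patch $U=B(x_*,R)$. Suppose that, for some $\varepsilon\ge h$,*

$$|\nabla\varphi'-\nabla\Phi|\le\varepsilon\quad\text{almost everywhere on }U.\tag{20}$$

*Then every $(z,y)$ in the support of the exact optimal plan, with $z\in B(x_*,R/2)$, satisfies*

$$|y-S(z)|\le C\big(\varepsilon+h\log(1/h)\big),$$

*where $C$ depends only on $d,\alpha,K,R$ and $X$.*

*Remark 3* Nothing is assumed about $T$. The hypotheses are inequalities on the data, on the computed potential $\varphi'$ and on the chosen model.

*Proof* We may assume that $\varepsilon$ is small. Apply Proposition 2 to the exact problem, that is, to $c$, $F=\bar Y$ and $\psi$. For each link $(x,x',y',y,z)$, take the reversed chain $(z,z,y,x)$. Conditions (A1) and (A3) follow from Subsection 2.2.

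By Proposition 1 and (20), $\operatorname{osc}_U(\varphi-\Phi)\lesssim\varepsilon^{1/(d+1)}$. If $x$ or $z$ lies in $B^*$, Lemma 3 gives $|x-z|\lesssim\varepsilon^\beta$, with $\beta=\alpha/(4d+4)$.

At $x'$, the function $c'(\cdot,y')-\varphi'$ is within $2h^2$ of its minimum. Comparing with points at distance $h$ and using (20), we get $|\nabla_xc'(x',y')-\nabla\Phi(x')|\lesssim\varepsilon$. By (2), $|y-S(x)|\lesssim\varepsilon$. This proves (A2).

For (A4), take $u_0=\varphi'-\Phi$. For the reversed chain,

$$n=D^2_{xy}c(z,S(z))(y-S(x))-\nabla u_0(x)=\nabla_xc'(x,y')-\nabla\varphi'(x)+O(h+\varepsilon^{1+\alpha\beta}).$$

If $z$ lies in a ball of radius $r$ as in (A4), then $x$ lies in the concentric ball of radius $2r$. On the concentric ball of radius $2r+2\sqrt d\,h$, the gradient of $\varphi'$ oscillates by $O(r)$. This follows from (20) when $r\le R/16$, and from the Lipschitz bound otherwise.

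Lemma 1 with $t=h$ therefore gives (A4) with $\delta=h+\varepsilon^{1+\alpha\beta}$. Proposition 2, with $2\varepsilon$ in place of $\varepsilon$, yields $|x-z|\lesssim\varepsilon+h\log(1/h)$. Finally, $|y-S(z)|\lesssim\varepsilon+|x-z|$. □

### 5.2 Convergence

A suitable model is obtained by smoothing the computed potential.

**Proposition 3 (Convergence)** *Let $f,g$ be Hölder continuous, with $\alpha$ and $\Sigma$ as in Subsection 4.2, and let $x_*\in X\setminus\Sigma$. Let $\Phi$ be the convolution of $\varphi'$ with an even mollifier of radius $r$, where $r^{1+\alpha}=h\log(1/h)$. There are $R$ and $K$, independent of $h$, such that for small $h$ the function $\Phi$ defines a model on $B(x_*,R)$ satisfying (20) with $\varepsilon=O(h\log(1/h))$.*

*Proof* Choose $R$ so small that $(\varphi,T)$ is a model on $B(x_*,8R)$. By Theorem 1, $|\nabla(\varphi'-\varphi)|\lesssim r^{1+\alpha}$ on $B(x_*,2R)$. The mollification of $\varphi'-\varphi$ thus has first, second and third derivatives of sizes $O(r^{1+\alpha})$, $O(r^\alpha)$ and $O(r^{\alpha-1})$. Mollifying $\varphi$ changes its gradient by $O(r^{1+\alpha})$.

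So (20) holds, and $\nabla\Phi$ is bounded in $C^{1,\alpha}$ and tends to $\nabla\varphi$ in $C^1$. The implicit function theorem gives $S$, with values in $Y$, bounded in $C^{1,\alpha}$ and tending to $T$.

If $R$ and $h$ are small, the Hessian of $c(\cdot,S(z))-\Phi$ on the patch is close to the positive matrix $a(x_*)$ of $(\varphi,T)$. Since $z$ is a critical point of this function, (8) follows. □

For the quadratic cost on boxes, we apply this to the reflected problem. Finitely many patches then cover $\bar X$. On regular pavings, the whole optimal plan is enclosed in $O(N\log^dN)$ of the $O(N^2)$ boxes $X_i\times Y_j$.

## 6 Lower bound of the error

Let $d\ge2$. The obstruction is that a logarithmic field is within $O(1)$ of both a gradient and a divergence free field.

Fix a smooth cutoff $\chi$, supported in $B(0,R/2)$ and equal to $1$ near $0$. With $\rho=h^{1/4}$, a vector $b$, and $x^{(2)}$ the second coordinate of $x$, put

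$$L=-\tfrac12\chi\log(|x|^2+\rho^2),\qquad P_b=(b\cdot x)L,\qquad W=\big(\partial_2(x^{(2)}L),-\partial_1(x^{(2)}L),0,\dots,0\big).$$

Direct differentiation gives $|x||\nabla L|+|x|^\alpha|L|\lesssim1$ and, for bounded $b$,

$$\begin{gathered}\operatorname{div}W=0,\qquad W=Le_1+O(1),\qquad\nabla P_b=Lb+O(1),\\|DW|+|D^2P_b|\lesssim\rho^{-1},\qquad|D^3P_b|\lesssim\rho^{-2}.\end{gathered}\tag{21}$$

Also $|L|\lesssim\log(1/h)$, and $L\ge\frac14\log(1/h)-1$ on $B(0,\rho)$ for small $h$. Below, $\theta>0$ is a small fixed constant.

### 6.1 Sharpness at every regular point

**Theorem 3 (Sharpness)** *Let $d\ge2$, and let $(\varphi,T)$ be a model on an interior patch centred at $x_*$. For small $h$, there is an $(h,h)$-solution whose support contains a point $(x_*,y')$ with $|y'-T(x_*)|\gtrsim h\log(1/h)$.*

*Proof* Take $x_*=0$ and $V=\theta hW/f$. Since $\operatorname{div}(fV)=0$, the superposition principle [1, Theorem 8.2.1] gives a coupling $(x,z)$ of $\mu$ with itself along integral curves of $V$ of duration $1$. By (21) and the Hölder continuity of $f$, we have $z=x+V(x)+o(h)$.

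Let $u=-\theta hP_b$ with $b=a(0)e_1/f(0)$. Then $\nabla u=-aV+O(\theta h)$. For $x\in\operatorname{supp}\chi$, the inverse function theorem gives a continuous solution $z'(x)$ of $\nabla_xs(x,T(z'))=\nabla u(x)$. It satisfies

$$z'=x-a^{-1}\nabla u+o(h)=z+O(\theta h).$$

Elsewhere put $z'=x$, which equals $z$. Let $T'=T\circ z'$.

We claim that $x$ minimizes $s(\cdot,T'(x))-u$ over $\bar X$. If $x_1$ gave a smaller value, then $x$ or $x_1$ would lie in $\operatorname{supp}\chi$, and both would have slack $o(1)$. Lemma 3 would give $|x-x_1|=o(1)$. But on a fixed neighbourhood of these points the function is convex, and $x$ is a critical point. This proves the claim.

Hence $T'$ is optimal from $\mu$ to $T'_\#\mu$. The coupling $(T(z),T(z'))$ moves points by at most $h$ if $\theta$ is small. So $T'$ induces an $(h,h)$-solution. Finally, $DT(0)$ has bounded inverse, so $|T'(0)-T(0)|\gtrsim|z'(0)|\gtrsim h\log(1/h)$. □

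### 6.2 An academic example

Let $X=Y=(-\frac12,\frac12)^d$ and $\mu=\nu=\lambda$, with the quadratic cost. Then $T$ is the identity. Let $X_i$ be the regular paving by cubes of side $h$, with centres $x_i$.

**Proposition 4** *Let $d\ge2$ and let $h$ be small.*

*(a) There is a paving of $Y$ by cells of diameter $O(h)$ such that, with barycentric nodes on both sides, the unique solution of (3) moves some node by a distance $\gtrsim h\log(1/h)$.*

*(b) There is a measure $\nu'$ with $\nu'(X_i)=\lambda(X_i)$ for all $i$, such that the optimal map from $\lambda$ to $\nu'$ moves almost every point of $B(0,h^{1/4})$ by a distance $\gtrsim h\log(1/h)$.*

*Proof* Take $R=1/4$. Let $\Theta$ be the time-one flow of $\theta hW$, which preserves $\lambda$. Let $\Psi=|x|^2/2+\theta hP_{e_1}$. By (21), $D^3\Psi$ is bounded and

$$|\Theta-\nabla\Psi|\lesssim\theta h,\qquad|D\Theta-I|+|D^2\Psi-I|\lesssim h^{3/4}.$$

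Also $|\nabla\Psi(x)-x|\gtrsim\theta h\log(1/h)$ on $B(0,\rho)$.

(a) Take $Y_i=\Theta(X_i)$. It has mass $h^d$, and its barycentre is $y_i=\nabla\Psi(x_i)+O(\theta h)$. For $k\ne i$ and small $\theta$,

$$\Psi(x_k)-\Psi(x_i)-y_i\cdot(x_k-x_i)\ge\tfrac14|x_k-x_i|^2-C\theta h|x_k-x_i|>0.$$

By complementary slackness, the matching $x_i\mapsto y_i$ is the unique solution of (3). Any node in $B(0,\rho)$ has the required displacement.

(b) The map $G=\nabla\Psi\circ\Theta^{-1}$ is within $O(\theta h)$ of the identity. So $\nu'=h^d\sum_i\delta_{G(x_i)}$ has exactly one atom inside each cube.

Consider the problem from $\lambda$ to $G_\#\lambda=(\nabla\Psi)_\#\lambda$. Its optimal map is $\nabla\Psi$, and it satisfies hypothesis (I) of Theorem 1 around $0$, uniformly in $h$.

Couple $G(x)$ with $G(x_i)$ for $x\in X_i$. Since $DG=I+O(h^{3/4})$, the optimal plan from $\lambda$ to $\nu'$ is a $(Ch,Ch^{7/4})$-solution of that problem. By Theorem 1, its map is within $O(h)$ of $\nabla\Psi$ near $0$. □

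By (b), an enclosure valid for all measures with given masses on a regular grid cannot in general have width $o(h\log(1/h))$, whatever method produces it.

## 7 Conclusion

For uniformly twisted $C^{2,\alpha}$ costs and Hölder densities bounded above and below, the linear program locates the optimal map to within $O(h\log(1/h))$ away from a closed null set. The same order can be certified from the computed solution. For $d\ge2$ it is optimal over general pavings, while barycentric semi-discretization achieves $O(h)$.

Three points are left open. We give no estimate on the singular set. We do not know whether the logarithm occurs in program (3) on two Cartesian grids with centred nodes. Finally, an implementation in interval arithmetic requires a numerical value for the constant of Theorem 2, which comes from the Schauder, Poincaré and interpolation inequalities.
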